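\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ts}{\tilde\sigma}
\renewcommand{\top}{\mathsf{T}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\title{Probabilistic Reachability Analysis of Stochastic Control Systems in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a trajectory of a nonlinear stochastic system can be from its noise-free counterpart at a given time. Jafarpour, Liu and Chen bounded this deviation when the diffusion is bounded and the Jacobian of the drift has a matrix measure that is bounded above in a Euclidean norm. We treat the same problem in an arbitrary norm. If the squared norm has a Lipschitz gradient, we prove a bound of the same form, with the state dimension replaced by an effective dimension of the norm. In the Euclidean case this bound is strictly smaller than theirs and than its later refinement. For constant bounds on the matrix measure and the diffusion, the effective dimension gives the exact worst-case mean-square deviation. If the squared norm does not have a Lipschitz gradient, we show that these assumptions imply no finite radius at any confidence level of at least one half. A bound holds in every norm once the stiffness of the drift is taken into account. When stiffness is measured by a forward Euler condition, the coefficient bounds are constant and the confidence level is at least one half, this bound is optimal up to a universal factor for each norm. The results yield probabilistic reachable sets, and we compute the radii for all $\ell_p$ norms.
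\end{abstract}

\begin{IEEEkeywords}
Reachability analysis, stochastic dynamic systems, non-Euclidean contraction, concentration inequalities
\end{IEEEkeywords}

\section{Introduction}

Reachability analysis asks where the state of a system can be at a given time when its initial condition and inputs are uncertain. It underlies many methods for verifying safety. Exact reachable sets are rarely computable, so one looks for outer approximations that are cheap and not too large.

For deterministic systems, contraction theory \cite{MA,DJB} and interval methods \cite{Coogan} give such approximations in high dimension. Much of their strength comes from the freedom to choose the norm. Monotone systems, flow networks and recurrent neural networks often contract in a weighted $\ell_1$ or $\ell_\infty$ norm, where the condition can be checked one column or one row of the Jacobian at a time.

For stochastic systems, Jafarpour, Liu and Chen \cite{JLC} obtain a probabilistic reachable set by adding a ball to a deterministic reachable set. The radius of the ball is a high-probability bound on the \emph{stochastic deviation}, the distance between a noisy trajectory and the noise-free one. Their main theorem gives a radius of order $\sqrt{\Psi_t(n+\log(1/\delta))}$. Here $n$ is the dimension, $1-\delta$ is the confidence level, and $\Psi_t$ depends only on the contraction rate and the noise level. The deterministic part of their method works in any norm, but this theorem needs the contraction rate in a weighted Euclidean norm.

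Related work falls into two groups. The first is Euclidean. It includes the mean-square bound of \cite{PTS} and a pathwise comparison with Ornstein--Uhlenbeck processes for isotropic additive noise \cite{PMS}. It also includes the successors of \cite{JLC}, which improve the constants \cite{LPC}, cover whole trajectories \cite{LJC} and allow time-varying quadratic metrics \cite{LMYC}. The second group treats other norms in other settings. Contraction between trajectories driven by the same noise is studied in \cite{Aminzare,KLS}. Tail bounds in 2-smooth spaces are known for martingales \cite{Pinelis} and for linear stochastic convolutions \cite{vNV}. Closest to our problem is contractive stochastic approximation, where concentration bounds are known in norms induced by a cone \cite{Wainwright} and in arbitrary norms \cite{CMZ,Chandak}, and where nonsmooth operators are known to cause a large bias \cite{ZHCX}. Those papers concern discrete-time fixed-point iterations. To our knowledge, none of the works above identifies the worst-case deviation for a general given norm.

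In this work we do so. We attach to each norm a function $d(\theta)$, $\theta\ge0$, called its \emph{effective dimension}. For the Euclidean norm, $d(\theta)=n$. Let $\kappa$ be the largest norm of a Euclidean unit vector. Our first result keeps the assumptions of \cite{JLC} and changes only the norm. The number $d_0=d(0)$ is finite exactly when the squared norm has a Lipschitz gradient. In that case the deviation is at most
\[
\sqrt{\Psi_t}\big(\sqrt{d_0}+\kappa\sqrt{2\log(1/\delta)}\big)
\]
with probability at least $1-\delta$. A slightly sharper form (Theorem~\ref{thm:smooth}) improves the Euclidean radii of \cite{JLC,LPC} for every $n$ and $\delta$. For a constant contraction rate and noise level, the worst-case mean-square deviation equals $d_0\Psi_t$ in every norm (Theorem~\ref{thm:exact}).

When $d_0=\infty$, as for $\ell_1$ and $\ell_\infty$ with $n\ge2$, the contraction rate and the noise level do not control the deviation. The missing parameter is the stiffness $L$ of the drift. We prove a bound in terms of $L$ that holds in every norm (Theorem~\ref{thm:stiff}). Suppose that the rate $c$ and the noise level are constant, that $\delta\le1/2$, and that stiffness is measured by a forward Euler condition. Then the smallest valid radius is, up to a universal factor,
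\[
\sqrt{\Psi_t\Big(d\big(\tfrac1{LT}\big)+\kappa^2\log(1/\delta)\Big)},\qquad T=\min\{t,1/|c|\}
\]
(Theorem~\ref{thm:tight}). In $\ell_\infty$ with $LT\ge1$, the dimension term is of order $LT\log n$, while for linear systems with additive noise it is at most of order $\log n$. So the agreement between linear and nonlinear systems found in \cite{JLC} depends on the norm.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:lim} recalls the Euclidean bound and shows why it does not carry over. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:prs} turns them into reachable sets, and Section~\ref{sec:case} treats the $\ell_p$ norms. Lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Throughout, $\|\cdot\|$ is an \emph{arbitrary} norm on $\R^n$, and also the matrix norm it induces. Its dual is $\|\cdot\|_*$. The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot,\cdot}$. We write $\mathcal B(r,y)=\{x:\|x-y\|\le r\}$, and $\oplus$ is the Minkowski sum. The vector $G\sim\mathcal N(0,I_n)$ is independent of all other variables, and
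\[
\kappa=\max_{|x|\le1}\|x\|=\max_{\|\ell\|_*\le1}|\ell|,\qquad \gamma^2=\E\|G\|^2 .
\]
The second formula for $\kappa$ shows that $\kappa\le\gamma$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. We use the Gaussian Poincar\'e inequality \cite{Bogachev}: a $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. The same holds for a function of a Wiener path that is $b$-Lipschitz along Cameron--Martin shifts.

\subsection{Reachable Set of Deterministic Dynamics}
Consider the system
\begin{equation}\label{eq:det}
\dot x_t=f(x_t,u_t,t),\qquad x_0\in\mathcal X_0,
\end{equation}
with a deterministic, piecewise continuous input $u_t\in\mathcal U$. Its deterministic reachable set (DRS) at time $t$ consists of all possible values of $x_t$. We write $\overline{\mathcal R}_t$ for any set that contains the DRS.

\subsection{Matrix Measure and Contraction Theory}
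The matrix measure of $A\in\R^{n\times n}$ with respect to $\|\cdot\|$ is
\[
\mu(A)=\lim_{h\to0^+}\frac{\|I_n+hA\|-1}{h}.
\]
The quotient is nondecreasing in $h$, the function $\mu$ is convex, and $\mu(A+cI_n)=\mu(A)+c$. Moreover, $\mu(A)\le0$ if and only if $\|e^{hA}\|\le1$ for all $h\ge0$. The transition matrix of $\dot y=A_\tau y$ from time $s$ to time $t$ has norm at most $\exp\int_s^t\mu(A_\tau)d\tau$. See \cite{DJB} for background.

\section{Reachability of Stochastic Systems}\label{sec:prob}

\subsection{Problem Statement}
The noisy version of \eqref{eq:det} is
\begin{equation}\label{eq:sto}
dX_t=f(X_t,u_t,t)\,dt+g_t(X_t)\,dW_t,
\end{equation}
where $W$ is a Wiener process with filtration $(\mathcal F_t)$. As in \cite{JLC}, $f$ is continuously differentiable in $x$, and $f,g$ satisfy the usual global Lipschitz and linear growth conditions on bounded time intervals. The next assumption is \cite[Assumption 1]{JLC}, with $\mu$ now taken in the norm $\|\cdot\|$.

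\begin{assumption}\label{as:1}
There are $c_t\in\R$ and $\sigma_t>0$, with $c_t$ and $\sigma_t^2$ locally integrable, such that $\mu(D_xf(x,u,t))\le c_t$ and $g_t(x)g_t(x)^\top\preceq\sigma_t^2I_n$ for all $x$, $u$ and $t$.
\end{assumption}

Some of our results also use a bound on stiffness.

\begin{assumption}\label{as:2}
For some $L>0$, the matrices $B=D_xf(x,u,t)-c_tI_n$ all satisfy (a), or they all satisfy (b):
\[
\text{(a)}\quad \|I_n+B/L\|\le1,\qquad\qquad \text{(b)}\quad B+B^\top\succeq-2LI_n .
\]
\end{assumption}

Condition (a) is the forward Euler, or circle, condition of numerical analysis \cite{Spijker}. It asks that the inequality $\mu(B)\le0$ already hold for the quotient with step $h=1/L$. Condition (b) is no real restriction: if $c_t$ is bounded above on the time horizon, it follows for some $L$ from the standing Lipschitz condition.

\begin{definition}[$\delta$-PRS \cite{JLC}]
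A set $\mathcal R_{\delta,t}$ is a $\delta$-probabilistic reachable set ($\delta$-PRS) of \eqref{eq:sto} at time $t$ if $\PP(X_t\in\mathcal R_{\delta,t})\ge1-\delta$ for every initial state in $\mathcal X_0$ and every input.
\end{definition}

\subsection{Separation Strategy and Stochastic Deviation}
From now on, $X_t$ and $x_t$ have the same initial state and the same input. The separation strategy of \cite{JLC} builds a $\delta$-PRS from $\overline{\mathcal R}_t$ and a bound on the stochastic deviation $\|X_t-x_t\|$. This leads to the following problem.

\begin{problem}\label{prob}
Given a norm, find the smallest $r$ such that $\PP(\|X_t-x_t\|\le r)\ge1-\delta$ for all systems that satisfy Assumption~\ref{as:1}, with or without Assumption~\ref{as:2}.
\end{problem}

We remove the rate $c_t$ by the rescaling used in \cite{JLC}. Fix $t>0$ and, for $\tau\in[0,t]$, put
\[
\psi_\tau=\int_0^\tau c_s\,ds,\qquad \ts_\tau=e^{\psi_t-\psi_\tau}\sigma_\tau,\qquad \Psi_t=\int_0^t\ts_\tau^2\,d\tau,\qquad v_\tau=e^{\psi_t-\psi_\tau}(X_\tau-x_\tau).
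\]
Then $v_0=0$, $v_t=X_t-x_t$, and
\begin{equation}\label{eq:v}
dv_\tau=B_\tau v_\tau\,d\tau+\tilde g_\tau\,dW_\tau,\qquad \tilde g_\tau\tilde g_\tau^\top\preceq\ts_\tau^2I_n,
\end{equation}
where $B_\tau$ is the average of $D_xf-c_\tau I_n$ over the segment from $x_\tau$ to $X_\tau$. By convexity, $\mu(B_\tau)\le0$, and $B_\tau$ inherits (a) or (b) when Assumption~\ref{as:2} holds.

When $c_t\equiv c$ and $\sigma_t\equiv\sigma$ we speak of \emph{constant coefficients}. In that case $\Psi_t=\sigma^2\int_0^te^{2c\tau}d\tau$, and we write
\[
T=\min\{t,1/|c|\}.
\]

\section{Euclidean Bound and Limitations}\label{sec:lim}

\subsection{Euclidean Bound on Stochastic Deviation}
For the Euclidean norm, \cite[Theorem 1]{JLC} states that under Assumption~\ref{as:1}, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|X_t-x_t|\le\sqrt{\Psi_t(\varepsilon_1n+\varepsilon_2\log(1/\delta))}.
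\end{equation}
The constants were later lowered \cite{LPC}, \cite[Proposition 1]{LJC} to
\begin{equation}\label{eq:eps}
\varepsilon_1=\frac1{\varepsilon^2}\log\frac1{1-\varepsilon^2},\qquad \varepsilon_2=\frac2{\varepsilon^2},\qquad \varepsilon\in(0,1).
\end{equation}
The proof uses the averaged moment generating function of \cite{AT}. This function is rotation invariant, which ties the argument to Euclidean contraction. Equivalence of norms does not help, because a bound on the matrix measure in one norm gives no bound in another that depends only on $c_t$.

\subsection{Limitations of Euclidean Bound}\label{sec:family}
The obstacle lies in the statement as well as in the proof. To see this, take a vector $\xi$, a Lipschitz function $\varphi$ with $\varphi(0)=0$, and a number $\Lambda>|c|$. Put $b=\Lambda-c$ and consider
\begin{equation}\label{eq:fam}
dX_\tau=\big(-bX_\tau+\Lambda\varphi(X_\tau)\xi\big)d\tau+\sigma\,dW_\tau,\qquad X_0=0 .
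\end{equation}
Here $x_\tau\equiv0$, and $B=\Lambda(\xi\nabla\varphi^\top-I_n)$ almost everywhere. We may use a nonsmooth $\varphi$ in lower bounds. Indeed, replace $\varphi(x)$ by $\E\varphi(x+\epsilon G)-\E\varphi(\epsilon G)$. The drift becomes smooth, every closed convex constraint on $B$ is preserved, and by Gr\"onwall's inequality $X_t$ changes by at most a deterministic $O(\epsilon)$.

The solution of \eqref{eq:fam} has the form
\begin{equation}\label{eq:split}
X_\tau=R_\tau\xi+Z_\tau,\qquad Z_\tau=\sigma\int_0^\tau e^{-b(\tau-s)}dW_s\sim\mathcal N(0,s_\tau^2I_n),\qquad s_\tau^2=\frac{\sigma^2(1-e^{-2b\tau})}{2b},
\end{equation}
where $\dot R_\tau=-bR_\tau+\Lambda\varphi(X_\tau)$ and $R_0=0$. Subtracting a linear process in this way is a standard device, used for example in \cite{Wainwright}.

Now take the $\ell_\infty$ norm with $n\ge2$, $\xi=(1,\dots,1)$ and $\varphi(x)=\max_ix_i$. Assumption~\ref{as:1} holds with the same $c$ and $\sigma$ for every $\Lambda$. But $\dot R=cR+\Lambda\max_iZ_i$, so
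\[
\|\E X_t\|_\infty=\Lambda\,\E\max_iG_i\int_0^te^{c(t-\tau)}s_\tau\,d\tau ,
\]
which grows like $\sqrt\Lambda$ as $\Lambda\to\infty$. This is a continuous-time form of the bias studied in \cite{ZHCX}. The drift holds the state near a corner of the unit ball and turns fluctuations into steady outward motion. We must therefore find out which norms allow this effect, and how large it can be.

\section{Probabilistic Bound on Stochastic Deviation}\label{sec:main}

\subsection{Effective Dimension}
Adding $G$ to a vector raises its expected squared Euclidean norm by $n$. We take this as the model for a general norm.

\begin{definition}[Effective dimension]
For $\theta\ge0$, let
\[
d(\theta)=\sup_{v\in\R^n}\big\{\E\|v+G\|^2-(1+\theta)\|v\|^2\big\},\qquad d_0=d(0)\in(0,\infty].
\]
\end{definition}

This is a Gaussian analogue of the modulus of smoothness. Write $Q(v,q)=\E\|v+\sqrt q\,G\|^2$. By scaling,
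\begin{equation}\label{eq:scale}
Q(v,q)\le(1+\theta)\|v\|^2+q\,d(\theta).
\end{equation}
The norm is $\kappa$-Lipschitz with respect to $|\cdot|$. Hence, for $q>0$,
\begin{equation}\label{eq:grad}
|\nabla Q|^2\le\big(2\kappa\,\E\|v+\sqrt q\,G\|\big)^2\le4\kappa^2Q .
\end{equation}
Here and below, $\nabla$ and $\Delta$ act on $v$.

\begin{lemma}[Properties of $d$]\label{lem:d}
The following statements hold.
\begin{enumerate}
\item[(i)] $d$ is nonincreasing, and $d(\theta)\uparrow d_0$ as $\theta\downarrow0$.
\item[(ii)] For $\theta,\theta'>0$, we have $\gamma^2\le d(\theta)\le(1+1/\theta)\gamma^2$ and $d(\theta')\le\max\{1,\theta/\theta'\}\,d(\theta)$.
\item[(iii)] $d_0<\infty$ if and only if $\|\cdot\|^2$ has a Lipschitz gradient. In that case $\Delta Q\le2d_0$ and $d_0=\operatorname{ess\,sup}\frac12\Delta\|\cdot\|^2$.
\end{enumerate}
\end{lemma}

\subsection{Smoothed Energy Function}
Let $\phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. Our energy function is
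\[
U(v,q)=\E\,\phi(\|v+\sqrt q\,G\|).
\]
It is convex in $v$, and $U(v,q)\ge\phi(\|v\|)$ by Jensen's inequality. If $\phi$ has polynomial growth and $q>0$, then $U$ is smooth and $\partial_qU=\frac12\Delta U$. Gaussian smoothing is a common tool in optimization \cite{NS}. Here it plays the part that the Moreau envelope plays in \cite{CMZ}.

The smoothed function may increase along a nonexpansive flow. The key observation is that this increase is bounded by the same Laplacian that appears in It\^o's formula.

\begin{lemma}\label{lem:drift}
Let $\phi$ have polynomial growth. If $\mu(B)\le0$ and $B$ satisfies (a) or (b), then for all $v$ and all $q>0$,
\[
\ip{\nabla U(v,q),Bv}\le Lq\,\Delta U(v,q).
\]
\end{lemma}

Both terms can therefore be cancelled by letting $q$ decrease in time. As a result, the nonlinear system can be compared with a single Gaussian step.

\begin{lemma}[Gaussian comparison]\label{lem:window}
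Under Assumptions \ref{as:1} and \ref{as:2}, for $0\le t'<t''\le t$ and every convex nondecreasing $\phi\ge0$,
\[
\E\big[\phi(\|v_{t''}\|)\mid\mathcal F_{t'}\big]\le U(v_{t'},q),\qquad q=\int_{t'}^{t''}e^{2L(\tau-t')}\ts_\tau^2\,d\tau .
\]
\end{lemma}

We also need two known facts. The first goes back to \cite{AMS}, and the second concerns the squared Bessel semigroup. Short proofs are in the Appendix. Below, $\chi^2_\nu$ is a chi-square variable with $\nu>0$ degrees of freedom, where $\nu$ need not be an integer.

\begin{lemma}\label{lem:mgf}
If $\lambda>0$ and $2\lambda\kappa^2q<1$, then
$\E e^{\lambda\|v+\sqrt q\,G\|^2}\le\exp\big(\lambda Q(v,q)/(1-2\lambda\kappa^2q)\big)$.
\end{lemma}

\begin{lemma}\label{lem:bessel}
Let $\phi\ge0$ be convex, nondecreasing and Lipschitz. For $y\ge0$ and $s>0$, put $h(y,s)=\E\phi(s\chi^2_{\nu+2J})$, where $J$ is an independent Poisson variable with mean $y/(2s)$. Then $h$ is smooth, $h(y,s)\ge\phi(y)$, $\partial_yh\ge0$, $\partial_y^2h\ge0$, and $\partial_sh=\nu\,\partial_yh+2y\,\partial_y^2h$.
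\end{lemma}

\subsection{Theoretical Analysis}
We begin with the norms for which Assumption~\ref{as:1} is enough. Let $z$ be given by $\PP(\chi_\nu^2\ge z)=\delta$, and define
\[
C_\nu(\delta)=\E\big[\chi^2_\nu\mid\chi^2_\nu\ge z\big].
\]

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{as:1} hold in a norm with $d_0<\infty$, and put $\nu=d_0/\kappa^2$. For every $t>0$ and every convex nondecreasing $\phi\ge0$,
\begin{equation}\label{eq:icx}
\E\,\phi(\|X_t-x_t\|^2)\le\E\,\phi(\kappa^2\Psi_t\chi^2_\nu).
\end{equation}
In particular, $\E\|X_t-x_t\|^2\le d_0\Psi_t$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:r1}
\|X_t-x_t\|\le\kappa\sqrt{\Psi_tC_\nu(\delta)} .
\end{equation}
With $\varepsilon_1,\varepsilon_2$ as in \eqref{eq:eps},
\begin{equation}\label{eq:better}
\kappa^2C_\nu(\delta)<\min_{0<\varepsilon<1}\big(\varepsilon_1d_0+\varepsilon_2\kappa^2\log(1/\delta)\big)\le\big(\sqrt{d_0}+\kappa\sqrt{2\log(1/\delta)}\big)^2 .
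\end{equation}
\end{theorem}

\begin{proof}
We reduce the problem to one dimension and then use a mean comparison in the style of Hajek \cite{Hajek}. By monotone convergence, we may assume that $\phi$ is Lipschitz.

By the standing Lipschitz condition, $B_\tau$ satisfies (b) with a deterministic integrable $L_\tau$ in place of $L$. Fix $q>0$, and put $Y_\tau=Q(v_\tau,q)$ and $a_\tau=\kappa^2(\ts_\tau^2+2qL_\tau)$. We apply It\^o's formula to \eqref{eq:v}. Since $\nabla^2Q\succeq0$, Lemmas \ref{lem:drift} and \ref{lem:d}(iii) show that the drift of $Y$ is at most
\[
(L_\tau q+\ts_\tau^2/2)\,\Delta Q\le\nu a_\tau .
\]
By \eqref{eq:grad}, its quadratic variation grows at rate at most $4a_\tau Y_\tau$. So by Lemma~\ref{lem:bessel}, the nonnegative process $h(Y_\tau,q+\int_\tau^ta_s\,ds)$ has nonpositive drift and is a supermartingale. As $\|v_t\|^2\le Y_t$,
\[
\E\phi(\|v_t\|^2)\le\E h(Y_t,q)\le h\Big(q\gamma^2,\ q+\int_0^ta_s\,ds\Big).
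\]
As $q\to0$, the right side tends to $h(0,\kappa^2\Psi_t)$, which no longer involves $L_\tau$. This proves \eqref{eq:icx}.

Put $V=\|v_t\|^2/(\kappa^2\Psi_t)$. Markov's inequality and \eqref{eq:icx} give
\[
\PP(V\ge C_\nu(\delta))\le\frac{\E(V-z)^+}{C_\nu(\delta)-z}\le\frac{\E(\chi_\nu^2-z)^+}{C_\nu(\delta)-z}=\delta,
\]
which proves \eqref{eq:r1}. By Jensen's inequality on the event $\{\chi^2_\nu\ge z\}$,
\[
\delta\,e^{\varepsilon^2C_\nu(\delta)/2}<\E e^{\varepsilon^2\chi_\nu^2/2}=(1-\varepsilon^2)^{-\nu/2}.
\]
Taking logarithms gives the first inequality in \eqref{eq:better}. The minimum is attained because the expression blows up at both endpoints. For the second inequality, use $\varepsilon_1\le1/(1-\varepsilon^2)$ and minimize over $\varepsilon$.
\end{proof}

For the Euclidean norm, $d_0=n$ and $\kappa=1$, so \eqref{eq:r1} is strictly smaller than \eqref{eq:old}. The next theorem covers all norms.

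\begin{theorem}\label{thm:stiff}
Let Assumptions \ref{as:1} and \ref{as:2} hold in an arbitrary norm. Fix $t>0$ and $\varepsilon>0$, and put
\[
K=\lceil Lt/\varepsilon\rceil,\qquad t_k=\frac{kt}{K},\qquad \beta_k=\int_{t_{k-1}}^{t_k}\ts_\tau^2\,d\tau,\qquad K_*=\frac1{\Psi_t}\Big(\sum_{k=1}^K\sqrt{\beta_k}\Big)^2 .
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:r2}
\|X_t-x_t\|\le e^{2\varepsilon}\sqrt{\Psi_t}\Big(\sqrt{d(\varepsilon^2/K_*)}+\kappa\sqrt{2\log(1/\delta)}\Big).
\end{equation}
We always have $K_*\le K$. For constant coefficients, $K_*\le1+4LT/\varepsilon$.
\end{theorem}

\begin{proof}
\emph{1) Iteration over windows.} Let $\theta_1,\dots,\theta_K>0$, and define
\[
q_k=\int_{t_{k-1}}^{t_k}e^{2L(\tau-t_{k-1})}\ts_\tau^2\,d\tau,\qquad \pi_k=\prod_{j>k}(1+\theta_j),\qquad w_k=\pi_kq_k,\qquad y_k=\pi_k\|v_{t_k}\|^2 .
\]
Put $S=\sum_kw_k$ and $D=\sum_kw_kd(\theta_k)$. Given $0<\lambda<1/(2\kappa^2S)$, define $\lambda_K=\lambda$ and $1/\lambda_{k-1}=1/\lambda_k-2\kappa^2w_k$. Lemma~\ref{lem:window} with $\phi(r)=e^{\lambda_k\pi_kr^2}$, followed by Lemma~\ref{lem:mgf} and \eqref{eq:scale}, gives
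\[
\E\big[e^{\lambda_ky_k}\mid\mathcal F_{t_{k-1}}\big]\le\exp\big(\lambda_{k-1}(y_{k-1}+w_kd(\theta_k))\big).
\]
Since $y_0=0$ and $\lambda_k\le\lambda_0=\lambda/(1-2\lambda\kappa^2S)$, we obtain
\[
\E e^{\lambda\|v_t\|^2}\le\exp\frac{\lambda D}{1-2\lambda\kappa^2S}.
\]
For $r>\sqrt D$, choose $\lambda$ with $1-2\lambda\kappa^2S=\sqrt D/r$. Markov's inequality then gives
\begin{equation}\label{eq:tail}
\PP(\|v_t\|\ge r)\le\exp\Big(-\frac{(r-\sqrt D)^2}{2\kappa^2S}\Big).
\end{equation}

\emph{2) Choice of parameters.} Take $\theta_k=\varepsilon\sqrt{\beta_k}/\sum_j\sqrt{\beta_j}$ and $\theta=\varepsilon^2/K_*$. Then $\pi_k\le e^\varepsilon$ and $q_k\le e^{2\varepsilon}\beta_k$, so $S\le e^{3\varepsilon}\Psi_t$. Also $\sum_k\beta_k/\theta_k=K_*\Psi_t/\varepsilon$. Hence Lemma~\ref{lem:d}(ii) gives
\[
D\le e^{3\varepsilon}d(\theta)\sum_k\beta_k(1+\theta/\theta_k)=e^{3\varepsilon}(1+\varepsilon)\Psi_td(\theta)\le e^{4\varepsilon}\Psi_td(\theta).
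\]
Together with \eqref{eq:tail}, this proves \eqref{eq:r2}.

\emph{3) Size of $K_*$.} The Cauchy--Schwarz inequality gives $K_*\le K\le1+Lt/\varepsilon$. It remains to treat constant coefficients with $c\ne0$ and $K\ge2$. Then $t/K\ge\varepsilon/(2L)$, and the numbers $\sqrt{\beta_k}$ form a geometric sequence. Summing it gives
\[
K_*=\frac{\tanh(|c|t/2)}{\tanh(|c|t/(2K))}\le1+\frac{2K}{|c|t}\le1+\frac{4L}{\varepsilon|c|}. \qedhere
\]
\end{proof}

\begin{remark}
Stiffness affects only the dimension term of \eqref{eq:r2}, and not the term that depends on $\delta$. For numerical use, one can optimize \eqref{eq:tail} over the $\theta_k$ directly.
\end{remark}

\subsection{Extension to Weighted Norm}
A fixed weight needs no separate argument, since a weighted norm is a norm. For example, $\|x\|=\sqrt{x^\top Px}$ has $d(\theta)=\tr P$ and $\kappa^2=\lambda_{\max}(P)$. For an invertible, continuously differentiable weight $P_t$, apply the theorems to $P_tX_t$. The drift of this process has Jacobian $(\dot P_t+P_tD_xf)P_t^{-1}$, and its diffusion is $P_tg_t$. With the Euclidean norm, this covers the time-varying metrics of \cite[Theorem 1]{LMYC}.

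\subsection{Tightness of Probabilistic Bound}
In this subsection the coefficients $c\in\R$ and $\sigma>0$ are constant. For $L<\infty$, let $\mathcal C_L$ be the class of systems that satisfy Assumptions \ref{as:1} and \ref{as:2}(a). Let $\mathcal C_\infty$ be the class that satisfies Assumption~\ref{as:1}. Let $r^*_{\delta,t}(L)$ be the infimum of all $r$ such that $\PP(\|X_t-x_t\|\le r)\ge1-\delta$ throughout $\mathcal C_L$.

We use the following consequence of Cantelli's inequality twice. If $V\ge0$ and $\PP(V\le r)\ge1/2$, then
\begin{equation}\label{eq:median}
r\ge\E V-\sqrt{\Var V}\ge\sqrt{\E V^2}-2\sqrt{\Var V}.
\end{equation}

\begin{theorem}\label{thm:tight}
For every norm on $\R^n$, every $t>0$, $\delta\in(0,1/2]$ and $L\in(0,\infty]$,
\begin{equation}\label{eq:two}
r^*_{\delta,t}(L)\asymp\sqrt{\Psi_t\Big(d\big(\tfrac1{LT}\big)+\kappa^2\log(1/\delta)\Big)} .
\end{equation}
In particular, $r^*_{\delta,t}(\infty)$ is finite if and only if $\|\cdot\|^2$ has a Lipschitz gradient. The lower bound holds already for smooth time-invariant drifts with $g=\sigma I_n$.
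\end{theorem}

\begin{proof}
For $L=\infty$, the upper bound is Theorem~\ref{thm:smooth}, and the lower bound follows from the case of finite $L$ and Lemma~\ref{lem:d}(i). So let $L<\infty$ and write $d=d(1/(LT))$.

For the upper bound, take $\varepsilon=1$ in Theorem~\ref{thm:stiff} and use Lemma~\ref{lem:d}(ii). If $LT\ge1$, then $K_*\le5LT$ and $d(1/K_*)\le5d$. Otherwise $K_*\le5$ and $d(1/K_*)\le6\gamma^2\le6d$. We now prove the lower bound.

\emph{1) Linear system.} The system $dX=cX\,dt+\sigma\,dW$ is in $\mathcal C_L$, and its deviation has the law of $\sqrt{\Psi_t}\|G\|$. We have $\|G\|\ge|\ip{\ell,G}|$ for some $\ell$ with $|\ell|=\kappa$, so $r^*_{\delta,t}(L)\gtrsim\kappa\sqrt{\Psi_t\log(1/\delta)}$. By \eqref{eq:median} and the Poincar\'e inequality, $r^*_{\delta,t}(L)\ge(\gamma-2\kappa)\sqrt{\Psi_t}$. Together these give $r^*_{\delta,t}(L)\gtrsim\gamma\sqrt{\Psi_t}$. It remains to prove $r^*_{\delta,t}(L)\gtrsim\sqrt{d\,\Psi_t}$ when $d\ge C_0\gamma^2$, where $C_0\ge32$ is a universal constant chosen below.

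\emph{2) Choice of the nonlinear system.} The function whose supremum defines $d$ tends to $-\infty$ as $\|v\|\to\infty$. So the supremum is attained at some $v=\lambda\xi$ with $\lambda\ge0$ and $\|\xi\|=1$. Put $m=\E\|\lambda\xi+G\|-\lambda\in[0,\gamma]$. Since $\E\|\lambda\xi+G\|^2\le\lambda^2+2\lambda m+\gamma^2$,
\begin{equation}\label{eq:lm}
2\lambda m\ge\frac d2+\frac{\lambda^2}{LT}.
\end{equation}
Define
\[
\Lambda=\frac{\lambda}{2mT},\qquad \bar s=\frac{\sigma}{2\sqrt\Lambda},\qquad \rho=\lambda\bar s,\qquad \omega=\kappa\sigma\sqrt T .
\]
By \eqref{eq:lm},
\begin{equation}\label{eq:par}
\Lambda\le L,\qquad \Lambda T=\frac{2\lambda m}{4m^2}\ge\frac{d}{8\gamma^2}\ge4,\qquad \rho^2=\frac{\lambda m\sigma^2T}{2}\ge\frac{d\sigma^2T}{8}\ge\frac{C_0}{8}\,\omega^2 .
\end{equation}
In particular $|c|\le\Lambda/4$, so $3\Lambda/4\le b\le5\Lambda/4$.

Consider \eqref{eq:fam} with $\varphi(x)=\|x\|$. It satisfies (a), because $I_n+B/L$ is a convex combination of $I_n$ and $\xi\nabla\varphi^\top$, and $\|\xi\nabla\varphi^\top\|\le1$. Choose $\ell$ with $\|\ell\|_*=\ip{\ell,\xi}=1$, and let $H(x)=\|x\|-\ip{\ell,x}$. The function $H$ is nonnegative, is $2\kappa$-Lipschitz with respect to $|\cdot|$, and is nonincreasing in the direction $\xi$. From \eqref{eq:fam} and \eqref{eq:split},
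\[
\ip{\ell,X_\tau}=J_\tau+M_\tau,\qquad R_\tau=J_\tau+V_\tau,
\]
where
\[
J_\tau=\Lambda\int_0^\tau e^{c(\tau-s)}H(X_s)\,ds,\qquad M_\tau=\sigma\int_0^\tau e^{c(\tau-s)}\ip{\ell,dW_s},\qquad V_\tau=M_\tau-\ip{\ell,Z_\tau}.
\]
Let $t_1=t$ if $c\le0$, and $t_1=T$ if $c>0$. Put $t_0=t_1-T/2\ge T/2$ and $I=[t_0,t_1]$. The formula for $\Psi$ gives
\begin{equation}\label{eq:Psi}
\Psi_{t_0}\le\Psi_{t_1}\le e^2\sigma^2T,\qquad \Psi_t\le e^2\sigma^2T\,e^{2c(t-t_1)} .
\end{equation}

\emph{3) Gaussian estimates.} First, $\dot V=\Lambda M-bV$, so $\sup_I|V|\le|V_{t_0}|+\frac43\sup_I|M|$. We have $\E M_\tau^2\le\kappa^2\Psi_\tau$ and $\E\ip{\ell,Z_\tau}^2\le\kappa^2\sigma^2/(2b)\le\omega^2$. Doob's inequality for the martingale $e^{-c\tau}M_\tau$ and \eqref{eq:Psi} now give
\begin{equation}\label{eq:V}
\E\sup_I|V|^2\lesssim\omega^2,\qquad \E M_t^2\lesssim\omega^2e^{2c(t-t_1)} .
\end{equation}

Second, put $\Gamma=\Lambda\int_IH(\rho\xi+Z_\tau)\,d\tau$. On $I$ we have $2b\tau\ge3$, hence $s_\tau\ge\bar s$. Therefore
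\[
\E H(\rho\xi+Z_\tau)=\E\|\rho\xi+s_\tau G\|-\rho\ge\E\|\rho\xi+\bar sG\|-\rho=\bar sm .
\]
For $\tau<\tau'$, the conditional expectation $\E[H(\rho\xi+Z_{\tau'})\mid\mathcal F_\tau]$ is a $2\kappa e^{-b(\tau'-\tau)}$-Lipschitz function of $Z_\tau$. By the Cauchy--Schwarz and Poincar\'e inequalities, the covariance of $H(\rho\xi+Z_\tau)$ and $H(\rho\xi+Z_{\tau'})$ is at most $2\kappa^2\sigma^2e^{-b(\tau'-\tau)}/b$. Integrating over $I$ gives
\begin{equation}\label{eq:Gamma}
\E\Gamma\ge\frac{\Lambda T\bar sm}{2}=\frac\rho4,\qquad \Var\Gamma\le2(\Lambda/b)^2\omega^2\le4\omega^2 .
\end{equation}
By \eqref{eq:par}, \eqref{eq:V}, \eqref{eq:Gamma} and Chebyshev's inequality, we can fix a universal $C_0$ such that, with probability at least $3/4$,
\[
\sup_I|V|\le\rho/2,\qquad \Gamma\ge\rho/8,\qquad |M_t|\le e^{c(t-t_1)}\rho/32 .
\]

\emph{4) Growth of the deviation.} We work on this event. Note that $e^{c(t_1-\tau)}\ge1/2$ on $I$, and that $e^{-c\tau}J_\tau$ is nondecreasing. If $R_\tau\le\rho$ on all of $I$, then $H(X_\tau)\ge H(\rho\xi+Z_\tau)$ on $I$, so $J_{t_1}\ge\Gamma/2\ge\rho/16$. Otherwise $J_\tau=R_\tau-V_\tau\ge\rho/2$ for some $\tau\in I$, so $J_{t_1}\ge\rho/4$. In both cases $J_t\ge e^{c(t-t_1)}\rho/16$. By \eqref{eq:par} and \eqref{eq:Psi},
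\[
\|X_t\|\ge J_t+M_t\ge e^{c(t-t_1)}\rho/32\gtrsim\sqrt{d\,\Psi_t}.
\]
This holds with probability at least $3/4>\delta$. Smoothing $\varphi$ as in Section~\ref{sec:family} finishes the proof.
\end{proof}

\begin{remark}
The system above satisfies (b) with the constant $\Lambda(1+\kappa\max_{\|x\|=1}|x|)$. By Lemma~\ref{lem:d}(ii), \eqref{eq:two} therefore also holds for the class defined by (b), but with a constant in the lower bound that depends on the norm. We do not claim a universal constant for that class.
\end{remark}

Under Assumption~\ref{as:1} alone, we can remove the universal factor from the dimension term. The idea is to hold the state near the direction where $\Delta\|\cdot\|^2$ is largest, using a drift that loses almost no norm. This requires the unit sphere to be curved in all directions at that point. The next lemma shows that such points always come arbitrarily close to the supremum, even if the sphere has flat parts.

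\begin{lemma}\label{lem:point}
Suppose that $d_0<\infty$, and let $d'<d_0$. There is a $\xi$ with $\|\xi\|=1$ at which the gradient $\ell$ of the norm has a derivative $A$ with the following properties: $A$ is symmetric, $A\xi=0$, $A$ is positive definite on $\ell^\perp$, and $|\ell|^2+\tr A>d'$.
\end{lemma}

\begin{lemma}\label{lem:diss}
Let $\xi,\ell,A$ be as in Lemma~\ref{lem:point}, and let $\alpha>1/4$. For $a\in\R^n$, put $\ell^a=(1-\alpha|a|^2)\ell+A^{1/2}a$. There is an $a_0>0$ such that $\mu(\xi(\ell^a)^\top-I_n)\le0$ whenever $|a|\le a_0$.
\end{lemma}

\begin{theorem}\label{thm:exact}
For every norm on $\R^n$ and every $t>0$,
\begin{equation}\label{eq:exact}
\sup_{\mathcal C_\infty}\E\|X_t-x_t\|^2=d_0\Psi_t .
\end{equation}
If $d_0<\infty$ and $\delta\in(0,1/2]$, then
\[
\sqrt{d_0}-2\kappa\le\frac{r^*_{\delta,t}(\infty)}{\sqrt{\Psi_t}}\le\sqrt{d_0}+\kappa\sqrt{2\log(1/\delta)} .
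\]
\end{theorem}

\begin{proof}
If $d_0=\infty$, then \eqref{eq:exact} follows from Theorem~\ref{thm:tight}. Let $d_0<\infty$. The upper bounds are in Theorem~\ref{thm:smooth}.

\emph{1) The system.} Take the objects of Lemmas \ref{lem:point} and \ref{lem:diss}, and consider \eqref{eq:fam} with $\varphi(x)=\max_{|a|\le a_0}\ip{\ell^a,x}$. Wherever $\nabla\varphi$ exists, it equals some $\ell^a$. So $\mu(B)\le0$ for every $\Lambda$. Put $Y_\tau=\ip{\ell,X_\tau}$ and $\zeta_\tau=|A^{1/2}Z_\tau|$. Since $A\xi=0$,
\[
dY_\tau=(cY_\tau+\Lambda H_\tau)\,d\tau+\sigma\ip{\ell,dW_\tau},\qquad H_\tau=\max_{|a|\le a_0}\big(\ip{a,A^{1/2}Z_\tau}-\alpha|a|^2Y_\tau\big)\ge0 .
\]
If $Y_\tau<0$, then $H_\tau\ge\alpha a_0^2|Y_\tau|$. On the event $E_\tau=\{2\alpha a_0Y_\tau>\zeta_\tau\}$ the unconstrained maximizer is feasible, so $Y_\tau H_\tau=\zeta_\tau^2/(4\alpha)$.

\emph{2) The event $E_\tau$ is typical.} Let $\Lambda\to\infty$ with everything else fixed. The process $\tilde Y_\tau=e^{-c\tau}Y_\tau$ has the nonnegative drift $\Lambda e^{-c\tau}H_\tau$, and $\E|\tilde Y_t|=O(1)$ by Theorem~\ref{thm:smooth}. Put $\epsilon=\Lambda^{-1/4}$. Taking expectations gives
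\[
\Lambda\alpha a_0^2\epsilon\int_0^t\PP(\tilde Y_\tau<-\epsilon)\,d\tau\le\E\tilde Y_t=O(1).
\]
Next take a convex $C^2$ function $F$ with $F(0)=0$, $0\le F'\le1$, and $F''\ge1/(4\epsilon)$ on $[-\epsilon,\epsilon]$. It\^o's formula gives
\[
\frac{\sigma^2|\ell|^2}{8\epsilon}\int_0^te^{-2c\tau}\,\PP(|\tilde Y_\tau|\le\epsilon)\,d\tau\le\E F(\tilde Y_t)=O(1).
\]
Finally, $\E\zeta_\tau^2=s_\tau^2\tr A=O(1/\Lambda)$, so $\PP(\zeta_\tau\ge2\alpha a_0e^{c\tau}\epsilon)\to0$ uniformly on $[0,t]$. These three estimates show that $\int_0^t\PP(E_\tau^c)\,d\tau\to0$.

\emph{3) Second moment.} It\^o's formula for the function $(y^+)^2$ gives
\[
\E(Y_t^+)^2=\int_0^te^{2c(t-\tau)}\,\E\big[2\Lambda Y_\tau^+H_\tau+\sigma^2|\ell|^2\mathbf 1_{\{Y_\tau>0\}}\big]d\tau
\ge\int_0^te^{2c(t-\tau)}\,\E\Big[\Big(\frac{\Lambda\zeta_\tau^2}{2\alpha}+\sigma^2|\ell|^2\Big)\mathbf 1_{E_\tau}\Big]d\tau .
\]
The variables $\Lambda\zeta_\tau^2$ are bounded in $L^2$, so by step 2 the indicator can be dropped in the limit. Also $\E\Lambda\zeta_\tau^2\to\frac12\sigma^2\tr A$ for $\tau>0$. Hence
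\[
\liminf_{\Lambda\to\infty}\E\|X_t\|^2\ge\Big(|\ell|^2+\frac{\tr A}{4\alpha}\Big)\Psi_t\ge\frac{d'}{4\alpha}\Psi_t .
\]
Smoothing $\varphi$ and letting $\alpha\downarrow1/4$ and $d'\uparrow d_0$ proves \eqref{eq:exact}.

\emph{4) Radius.} These systems have additive noise. Shifting $W$ by an absolutely continuous path $\eta$ with $\eta_0=0$ changes $\|X_t\|$ by at most
\[
\kappa\sigma\int_0^te^{c(t-\tau)}|\dot\eta_\tau|\,d\tau\le\kappa\sqrt{\Psi_t}\Big(\int_0^t|\dot\eta_\tau|^2d\tau\Big)^{1/2}.
\]
So $\Var\|X_t\|\le\kappa^2\Psi_t$, and \eqref{eq:median} gives the lower bound on the radius.
\end{proof}

\section{Probabilistic Reachable Set}\label{sec:prs}
The separation strategy of \cite{JLC} can now be carried out in any norm.

\begin{theorem}\label{thm:prs}
Let Assumption~\ref{as:1} hold. Suppose either that $d_0<\infty$ and $r_{\delta,t}$ is the right side of \eqref{eq:r1}, or that Assumption~\ref{as:2} holds and $r_{\delta,t}$ is the right side of \eqref{eq:r2}. Then $\overline{\mathcal R}_t\oplus\mathcal B(r_{\delta,t},0)$ is a $\delta$-PRS of \eqref{eq:sto}.
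\end{theorem}

\begin{proof}
We have $x_t\in\overline{\mathcal R}_t$. By Theorem~\ref{thm:smooth} or Theorem~\ref{thm:stiff}, $X_t-x_t\in\mathcal B(r_{\delta,t},0)$ with probability at least $1-\delta$.
\end{proof}

One contraction certificate now serves both parts of the method. Contraction-based reachability \cite{MA,DJB} gives $\overline{\mathcal R}_t$ as a ball in the norm $\|\cdot\|$, so the Minkowski sum amounts to adding two radii. In the $\ell_\infty$ norm, an interval $\overline{\mathcal R}_t$ gives an interval $\delta$-PRS. The systems in our lower bounds have the DRS $\{0\}$, so those lower bounds also apply to the radius of the added ball.

\section{Case Study of Probabilistic Reachability}\label{sec:case}

\subsection{The $\ell_p$ Norms}
\begin{proposition}\label{prop:lp}
Let $n\ge2$ and $0<\theta\le1$. For the $\ell_p$ norm, $\kappa=\max\{1,n^{1/p-1/2}\}$ and
\[
d(\theta)\asymp\begin{cases}n^{2/p}\,\theta^{1-2/p},&1\le p\le2,\\ n^{2/p}\min\{p,(\log n)/\theta\},&2\le p\le\infty.\end{cases}
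\]
For $2\le p<\infty$, we have exactly $d_0=n^{2/p}\big(p-1-\frac{p-2}{n}\big)$.
\end{proposition}

\begin{proof}
The value of $\kappa$ follows from H\"older's inequality.

Let $p\le2$, and put $r=2/p\in[1,2]$ and $y=\|v\|_p^p$. The scalar inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ gives $\E\|v+G\|_p^p\le y+n$. By the Poincar\'e and Jensen inequalities,
\[
\E\|v+G\|_p^2\le(y+n)^r+\kappa^2\le y^r+2ny^{r-1}+3n^r .
\]
Since $2ny^{r-1}-\theta y^r\le2n(2n/\theta)^{r-1}$, we get $d(\theta)\le7n^r\theta^{1-r}$. For the lower bound, take $v$ on a coordinate axis. Jensen's inequality for the vector $(|v_i+G_i|)_i$ gives $\E\|v+G\|_p\ge(y+n/\pi)^{1/p}$. Hence $d(\theta)\ge(n/\pi)y^{r-1}-\theta y^r$, and we choose $y=n/(2\pi\theta)$.

Let $2\le p<\infty$. On the unit sphere,
\[
\tfrac12\Delta\|x\|_p^2=(p-1)\sum_i|x_i|^{p-2}-(p-2)\sum_i|x_i|^{2p-2}.
\]
This is a symmetric concave function of $(|x_i|^p)_i$, so it is largest when all $|x_i|^p$ equal $1/n$. Lemma~\ref{lem:d}(iii) gives the formula for $d_0$.

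For $2\le p\le\infty$ we use the standard estimates $\gamma^2\asymp n^{2/p}\min\{p,\log n\}$ and $m_n:=\E\max_iG_i\asymp\sqrt{\log n}$; see \cite{PVZ}. The upper bound follows from $d(\theta)\le\min\{d_0,2\gamma^2/\theta\}$. If $p\le\log n$, the lower bound follows from $d(\theta)\ge\gamma^2$. If $p>\log n$, then $n^{2/p}\le e^2$. Taking $v=\lambda(1,\dots,1)$ gives
\[
d(\theta)\ge\sup_{\lambda>0}\big\{(\lambda+m_n)^2-(1+\theta)n^{2/p}\lambda^2\big\}\ge\frac{m_n^2}{(1+\theta)n^{2/p}-1}\gtrsim\frac{\log n}{\theta+(\log n)/p}. \qedhere
\]
\end{proof}

For a numerical comparison in the Euclidean norm, take $n=2$ and $\delta=10^{-3}$, as in the linear example of \cite{JLC}. In units of $\sqrt{\Psi_t}$, the radius used there is $5.62$, and the best radius from \eqref{eq:eps} is $4.52$. Since $C_2(\delta)=2+2\log(1/\delta)$, the radius \eqref{eq:r1} is $3.98$. The linear system shows that no valid radius is below $\sqrt{2\log(1/\delta)}\approx3.72$.

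\subsection{Interval-based Probabilistic Reachability}
In the $\ell_\infty$ norm, $\|I_n+B/L\|=1+\mu(B)/L$ whenever all $B_{ii}\ge-L$. Under Assumption~\ref{as:1}, condition (a) therefore holds as soon as $\partial f_i/\partial x_i\ge c_t-L$ for every $i$. The same is true in $\ell_1$.

Consider constant coefficients with $c<0$. Let $t\ge1/|c|$, $L\ge|c|$, $n\ge2$ and $\delta\le1/2$. By Theorem~\ref{thm:tight} and Proposition~\ref{prop:lp}, the amount by which a deterministic interval must be widened, in the worst case over $\mathcal C_L$, is
\[
r^*_{\delta,t}(L)\asymp\frac{\sigma\sqrt{L\log n}}{|c|}+\sigma\sqrt{\frac{\log(1/\delta)}{|c|}} .
\]
For a linear system with additive noise, each coordinate of $X_t-x_t$ is a centered Gaussian with variance at most $\Psi_t$. So the radius $\sqrt{2\Psi_t\log(2n/\delta)}$ is enough, whatever the value of $L$. Nonlinearity multiplies the dimension term of the radius by a factor of order $\sqrt{L/|c|}$.

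\section{Conclusion}
We extended the stochastic deviation bound of \cite{JLC} to arbitrary norms and sharpened it in the Euclidean case. For constant coefficients, the worst-case mean-square deviation under Assumption~\ref{as:1} is exactly $d_0\Psi_t$, and it is finite precisely when the squared norm has a Lipschitz gradient. Under a forward Euler condition and for $\delta\le1/2$, the effective dimension also gives the worst-case radius in every norm, up to a universal factor. All of these results concern a single time. Matching bounds for whole trajectories, and exact constants at finite stiffness, are not settled here.

\appendix

\subsection{Proof of Lemma \ref{lem:d}}
(i) Monotonicity is clear. The limit follows by exchanging the suprema over $v$ and $\theta$.

(ii) Taking $v=0$ gives $d(\theta)\ge\gamma^2$. The upper bound follows from $\|v+G\|^2\le(1+\theta)\|v\|^2+(1+1/\theta)\|G\|^2$. For $k\ge1$, convexity and \eqref{eq:scale} give
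\[
\E\|v+G\|^2\le(1-1/k)\|v\|^2+\tfrac1k\E\|v+kG\|^2\le(1+\theta/k)\|v\|^2+k\,d(\theta).
\]
Thus $d(\theta/k)\le k\,d(\theta)$.

(iii) Let $d_0<\infty$. Then \eqref{eq:scale} gives $Q(v,q+q')\le Q(v,q)+q'd_0$, so $\Delta Q=2\partial_qQ\le2d_0$. By convexity, $0\preceq\nabla^2Q\preceq2d_0I_n$. Letting $q\to0$ and using the Arzel\`a--Ascoli theorem, we see that $\|\cdot\|^2$ has a $2d_0$-Lipschitz gradient, and that $\Delta\|\cdot\|^2\le2d_0$ almost everywhere. Conversely, if the gradient is Lipschitz, then $\partial_qQ=\frac12\E(\Delta\|\cdot\|^2)(v+\sqrt q\,G)$. Integrating over $q\in[0,1]$ gives $d_0\le\operatorname{ess\,sup}\frac12\Delta\|\cdot\|^2<\infty$.

\subsection{Proof of Lemma \ref{lem:drift}}
Put $F=\phi(\|\cdot\|)$ and $w=v+\sqrt q\,G$. The convex function $F$ is almost surely differentiable at $w$, and $\nabla U=\E\nabla F(w)$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:ibp}
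\E\big[(w-v)\nabla F(w)^\top\big]=q\,\nabla^2U .
\end{equation}

In case (a), the point $y=v+Bv/L$ satisfies $\|y\|\le\|v\|$. By convexity,
\[
\ip{\nabla F(w),y-w}\le F(y)-F(w)\le F(v)-F(w).
\]
Take expectations and use \eqref{eq:ibp}. The left side becomes $\frac1L\ip{\nabla U,Bv}-q\Delta U$. The right side becomes $F(v)-U(v,q)\le0$.

In case (b), $\mu(B)\le0$ gives $F(e^{hB}w)\le F(w)$ for $h\ge0$. Hence $\ip{\nabla F(w),Bw}\le0$, and
\[
\ip{\nabla U,Bv}\le-\E\ip{\nabla F(w),B(w-v)}=-q\tr(B\nabla^2U)\le Lq\,\Delta U .
\]
The last step uses $\nabla^2U\succeq0$ and (b).

\subsection{Proof of Lemma \ref{lem:window}}
By monotone convergence, we may assume that $\phi$ is Lipschitz. For $\epsilon>0$, let
\[
q_\tau=\epsilon\,e^{2L(t''-\tau)}+\int_\tau^{t''}e^{2L(s-\tau)}\ts_s^2\,ds,\qquad\text{so that}\qquad \dot q_\tau=-\ts_\tau^2-2Lq_\tau .
\]
By \eqref{eq:v}, Lemma~\ref{lem:drift} and $\nabla^2U\succeq0$, the drift of $U(v_\tau,q_\tau)$ is at most
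\[
\big(Lq_\tau+\tfrac12\ts_\tau^2+\tfrac12\dot q_\tau\big)\Delta U=0 .
\]
The gradient of $U$ is bounded, so this process is a supermartingale on $[t',t'']$. Use $U(v_{t''},\epsilon)\ge\phi(\|v_{t''}\|)$ and let $\epsilon\to0$.

\subsection{Proof of Lemma \ref{lem:mgf}}
Let $\tilde W$ be a Wiener process in $\R^n$. For $0\le s\le q$, put $M_s=Q(v+\tilde W_s,q-s)$ and $\lambda_s=\lambda/(1-2\lambda\kappa^2(q-s))$. Then $M$ is a martingale and $\dot\lambda_s=-2\kappa^2\lambda_s^2$. By \eqref{eq:grad}, the drift of $e^{\lambda_sM_s}$ is
\[
e^{\lambda_sM_s}\big(\dot\lambda_sM_s+\tfrac12\lambda_s^2|\nabla Q|^2\big)\le0 .
\]
Fatou's lemma gives $\E e^{\lambda M_q}\le e^{\lambda_0M_0}$, which is the claim.

\subsection{Proof of Lemma \ref{lem:bessel}}
The variable $s\chi^2_{\nu+2J}$ has the law at time $s$ of a squared Bessel process of dimension $\nu$ started at $y$. Smoothness follows by differentiating the Poisson series term by term, and the differential equation is the backward equation of that process. The mean is $y+\nu s$, so $h(y,s)\ge\phi(y)$ by Jensen's inequality.

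We can realize $j\mapsto\chi^2_{\nu+2j}$ as a random walk with independent, identically distributed nonnegative steps. Hence the sequence $\E\phi(s\chi^2_{\nu+2j})$ has nonnegative first and second differences. Up to positive factors, $\partial_yh$ and $\partial_y^2h$ are the Poisson averages of these differences.

\subsection{Proof of Lemma \ref{lem:point}}
We pass to the dual norm and use the convexity of $S\mapsto\tr S^{-1}$, an idea familiar from \cite{ALL}. The function $\Theta=\frac12\|\cdot\|^2$ has a $d_0$-Lipschitz gradient. So its convex conjugate $\Theta^*=\frac12\|\cdot\|_*^2$ is strongly convex with modulus $1/d_0$.

Alexandrov's theorem \cite[Theorem 14.25]{Villani} states that for almost every $y$ there is a symmetric matrix $S(y)$ with
\[
\partial\Theta^*(y+h)=\nabla\Theta^*(y)+S(y)h+o(|h|),
\]
and that $S$ is the density of the absolutely continuous part of the distributional Hessian. Here $S(y)\succeq I_n/d_0$. Fix such a $y\ne0$ and put $x=\nabla\Theta^*(y)\ne0$. For small $k$, let $h=\nabla\Theta(x+k)-y=O(|k|)$. Then $x+k\in\partial\Theta^*(y+h)$, so $k=S(y)h+o(|k|)$. Thus $\nabla\Theta$ is differentiable at $x$, with derivative $S(y)^{-1}\succ0$.

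We claim that $D:=\operatorname{ess\,sup}\tr S^{-1}\ge d_0$. Let $\Theta_\epsilon^*(y)=\E\Theta^*(y+\epsilon G)$, which is smooth and strongly convex. The singular part of the Hessian of $\Theta^*$ is positive semidefinite, so $\nabla^2\Theta_\epsilon^*(y)\succeq\E S(y+\epsilon G)$. The map $S\mapsto\tr S^{-1}$ is convex and decreasing, so $\tr(\nabla^2\Theta^*_\epsilon)^{-1}\le D$. The conjugate $\Theta_\epsilon$ of $\Theta^*_\epsilon$ is therefore smooth and convex, with $\Delta\Theta_\epsilon\le D$. It\^o's formula gives
\[
\E\Theta_\epsilon(v+G)\le\Theta_\epsilon(v)+D/2 .
\]
Now $\Theta^*\le\Theta_\epsilon^*\le(1+\epsilon)\Theta^*+O(\epsilon)$ uniformly, so $\Theta/(1+\epsilon)-O(\epsilon)\le\Theta_\epsilon\le\Theta$. Letting $\epsilon\to0$ proves the claim.

Choose $y$ as above with $\tr S(y)^{-1}>d'$, and put $\xi=x/\|x\|$. By homogeneity, $\nabla^2\Theta(\xi)=S(y)^{-1}$. Since $\nabla\Theta=\|\cdot\|\,\nabla\|\cdot\|$, this matrix equals $\ell\ell^\top+A$. The gradient of the norm is constant along rays, so $A\xi=0$. The stated properties follow.

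\subsection{Proof of Lemma \ref{lem:diss}}
Write $N=\|\cdot\|$. Since $d_0<\infty$, $N$ is $C^1$ away from the origin. Note that $A\succeq0$ and $\ip{\ell,\xi}=1$. It is enough to prove
\begin{equation}\label{eq:diss}
\ip{\nabla N(w),\xi}\,\ip{\ell^a,w}\le N(w)\qquad\text{for all }w\ne0,
\end{equation}
because then $N$ does not increase along the flow of $\xi(\ell^a)^\top-I_n$. Both sides of \eqref{eq:diss} are even and positively homogeneous of degree one in $w$.

First let $w=\xi+y$, with $y\in\ell^\perp$ small. Put $z=|A^{1/2}y|$, which is comparable to $|y|$ on $\ell^\perp$. From $\nabla N(w)=\ell+Ay+o(|y|)$ and Euler's identity,
\[
N(w)=1+\tfrac12z^2+o(z^2),\qquad \ip{\nabla N(w),\xi}=N(w)-\ip{\nabla N(w),y}=N(w)-z^2+o(z^2)>0 .
\]
For every $a$,
\[
\ip{\ell^a,w}=1-\alpha|a|^2+\ip{a,A^{1/2}y}\le1+\frac{z^2}{4\alpha}.
\]
The left side of \eqref{eq:diss} is thus at most $N(w)-(1-\frac1{4\alpha})z^2+o(z^2)$. So \eqref{eq:diss} holds, for all $a$, in fixed open cones around $\xi$ and $-\xi$.

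The vectors with $N(w)=1$ outside these cones form a compact set. On this set $|\ip{\ell,w}|<1$. Otherwise the unit sphere would contain a segment that starts at $\xi$ and lies in $\xi+\ell^\perp$, contrary to the expansion of $N$. Hence $|\ip{\ell^a,w}|\le1$ on this set for all small $a$. Since $|\ip{\nabla N(w),\xi}|\le1$, inequality \eqref{eq:diss} holds there as well.

\end{document}
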